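# A Note on Nearest Better Points and Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ui proved that a semistrictly quasi $\mathcal D$-convex function on the integer lattice has no $\mathcal D$-local minimum other than its global minima. This note gives a direct proof in four sentences: among the points with a smaller value than a given point, any nearest one is a neighbor of that point. The proof needs no assumption on the set $\mathcal D$ of moves except $\mathbf 0\notin\mathcal D$. The same argument shows that semistrict quasi $\mathcal D$-convexity is equivalent to local optimality implying global optimality on every box. For symmetric $\mathcal D$ containing the unit vectors, we also give a short proof of Ui's local sufficient condition for this convexity.

*Key words:* discrete optimization, quasiconvex function, local optimality, neighborhood, test set

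## 1. Introduction

Convexity allows one to certify a minimum by inspecting nearby points only. On the integer lattice, which points count as nearby depends on the class of functions. The discretely-convex functions of Miller [3], the integrally-convex functions of Favati and Tardella [1], and the M-convex and L-convex functions of Murota [4] each come with an optimality criterion. Ui [7] unified such criteria by attaching a notion of quasiconvexity to a set $\mathcal D$ of moves. His main theorem [7, Proposition 1] says that, for a function with this property, a point that no move improves is a global minimum.

This note simplifies the proof of that theorem. The only earlier proof of the general statement that we know is Ui's. It is an induction on the distance from a local minimum, with a base case using the unit vectors and an inductive step by contradiction. Murota and Shioura [6, Theorem 2.3 and Lemma 2.4] later treated semistrictly quasi M$^\natural$-convex functions by an induction on two parameters, with a case distinction. In both proofs, convexity supplies a new point near one of two endpoints, and both possibilities must be dealt with.

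We apply convexity to a box that contains *only one* point better than $x$. The point that convexity supplies is then the point we started with, and the definition itself says that it is a neighbor of $x$. This removes the base case, the argument by contradiction, and the separate estimates at the two endpoints. It also identifies an improving neighbor explicitly.

The original proof is already short, and ours shares its main ingredient, the behavior of the $\ell_1$-distance on a box. Choosing a nearest point is a standard counterpart of induction in discrete convex analysis (see [4]), and minimality within a box is the idea behind Graver's test sets [2]. What we add is the observation that uniqueness of the better point finishes the proof at once, together with the converse that this yields. We also replace the longest proof in [7], that of its Proposition 2, by a short argument. No proof below relies on a cited result.

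## 2. Results

We follow the notation of [7]. Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and let $\|x\|_1=\sum_{i\in N}|x(i)|$. All distances are measured in this norm. The *box* spanned by $x,y\in\mathbb Z^N$ is the finite set
$$\mathcal R(x,y)=\{z\in\mathbb Z^N:\ \min\{x(i),y(i)\}\le z(i)\le\max\{x(i),y(i)\}\text{ for all } i\in N\}.$$
Every $z\in\mathcal R(x,y)$ other than $y$ is strictly nearer to $x$ than $y$ is, because $|z(i)-x(i)|\le|y(i)-x(i)|$, with equality only if $z(i)=y(i)$.

Fix any set $\mathcal D\subseteq\mathbb Z^N\setminus\{\mathbf 0\}$, and call the elements of $\mathcal D(x)=x+\mathcal D$ the *neighbors* of $x$. No point is its own neighbor. Ui assumes in addition that $\mathcal D\subseteq\{-1,0,1\}^N$, that $\mathcal D=-\mathcal D$, and that $\chi_i\in\mathcal D$ for all $i$.

Let $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ have nonempty effective domain $\operatorname{dom}f=\{x:f(x)<+\infty\}$. We call $y$ *better than* $x$ if $f(y)<f(x)$. A *$\mathcal D$-local minimum* is a point with no better neighbor. The function $f$ is *semistrictly quasi $\mathcal D$-convex* if
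$$\max\{f(x),f(y)\}>\min\Big\{\min_{x'\in\mathcal D(x)\cap\mathcal R(x,y)}f(x'),\ \min_{y'\in\mathcal D(y)\cap\mathcal R(x,y)}f(y')\Big\}\tag{1}$$
whenever $f(x)\ne f(y)$, where $\min\emptyset=+\infty$. Since (1) is symmetric in $x$ and $y$, the definition reads in words:
$$\text{if $y$ is better than $x$, then some point of $\mathcal R(x,y)$ better than $x$ lies in $\mathcal D(x)\cup\mathcal D(y)$.}\tag{2}$$

The second assertion of the next proposition is Ui's theorem.

**PROPOSITION 1.** *Let $f$ be semistrictly quasi $\mathcal D$-convex and let $x\in\mathbb Z^N$. Among the points better than $x$, every one nearest to $x$ belongs to $\mathcal D(x)$. In particular, $x$ is a $\mathcal D$-local minimum of $f$ if and only if it is a global minimum of $f$.*

*Proof.* A global minimum has no better neighbor, so suppose that some point is better than $x$, and let $y$ be any nearest such point. All other points of $\mathcal R(x,y)$ are nearer to $x$, so $y$ is the only point of $\mathcal R(x,y)$ better than $x$. Hence (2) says that $y\in\mathcal D(x)\cup\mathcal D(y)$. Since $y\notin\mathcal D(y)$, the better point $y$ is a neighbor of $x$. ∎

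The proof uses (2) once, at the given point $x$. So if (1) is assumed only for pairs in $\operatorname{dom}f$, the conclusions still hold for every $x\in\operatorname{dom}f$. This version suits functions with a bounded domain, for which any point far from the domain is a local minimum when $\mathcal D$ is finite.

The remaining step, the choice of a nearest point, cannot be dropped without some other appeal to finiteness. To see this, replace $\mathbb Z^N$ by the lexicographically ordered group $\mathbb Z\times\mathbb Z$, take order intervals as boxes, and put $\mathcal D=\{\pm(0,1)\}$ and $f(a,b)=a$. Then (2) holds, with $y+(0,1)$ as the required point. Yet every point is a local minimum and none is a global minimum.

The proof of Proposition 1 can be carried out inside any box, and in that form the theorem has a converse. Condition (c) below is the general form of the property that [6, Lemma 2.4] establishes for semistrictly quasi M$^\natural$-convex functions.

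**PROPOSITION 2.** *The following conditions are equivalent.*

(a) *$f$ is semistrictly quasi $\mathcal D$-convex.*

(b) *For every box $B$, any $x\in B$ with no better neighbor in $B$ minimizes $f$ over $B$.*

(c) *Whenever $y$ is better than $x$, some point of $\mathcal D(x)\cap\mathcal R(x,y)$ is better than $x$.*

*Proof.* Assume (a), and suppose that $x\in B$ does not minimize $f$ over $B$. Let $y$ be a nearest point of $B$ better than $x$. Since $\mathcal R(x,y)\subseteq B$, it is the only point of $\mathcal R(x,y)$ better than $x$, and (2) gives $y\in\mathcal D(x)$ as before. This proves (b). Taking $B=\mathcal R(x,y)$ in (b) gives (c). Finally, (c) implies (2), which is (a). ∎

We next turn to Ui's sufficient condition [7, Proposition 2], which involves only pairs of points two moves apart. The original proof builds a greedy path from $x$ to $y$ under a tie-breaking rule and then propagates inequalities along the path. If one aims at (c) instead of (1), two moves suffice and ties do not matter. The greedy choice of the first move is taken from [7].

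**PROPOSITION 3.** *Let $\mathcal D=-\mathcal D$ and $\chi_i\in\mathcal D$ for all $i\in N$. Write $E(x,w)=\mathcal D(x)\cap\mathcal D(w)\cap\mathcal R(x,w)$. Assume that*
$$\min_{z\in E(x,w)}f(z)\ \begin{cases}<\max\{f(x),f(w)\}&\text{if }f(x)\ne f(w),\\ \le f(w)&\text{if }f(x)=f(w)\end{cases}\tag{3}$$
*for all $x,w\in\mathbb Z^N$ with $w\notin\mathcal D(x)$ and $E(x,w)\neq\emptyset$. Then $f$ satisfies* (c), *and so it is semistrictly quasi $\mathcal D$-convex.*

*Proof.* Suppose that (c) fails, and take a failing pair $(x,y)$ with $\|x-y\|_1$ least. The set $\mathcal D(x)\cap\mathcal R(x,y)$ is nonempty, since it contains a unit step from $x$ toward $y$. Let $z$ minimize $f$ over this set. Then $f(z)\ge f(x)>f(y)$ and $\|z-y\|_1<\|x-y\|_1$. So (c) holds for $(z,y)$ and gives $w\in\mathcal D(z)\cap\mathcal R(z,y)$ with $f(w)<f(z)$.

The sequence $x,z,w,y$ is monotone in each coordinate, so $z,w\in\mathcal R(x,w)\subseteq\mathcal R(x,y)$. The choice of $z$ therefore forces $w\notin\mathcal D(x)$. By symmetry of $\mathcal D$ we have $z\in E(x,w)\subseteq\mathcal D(x)\cap\mathcal R(x,y)$, so the minimum in (3) equals $f(z)$. But $f(z)\ge f(x)$ and $f(z)>f(w)$, which neither line of (3) allows. ∎

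## 3. Examples

The optimality criteria in this section are known. Proposition 1 recovers each of them and shows that any nearest better point is one move away.

### 3.1. Unit moves

Let $\mathcal D=\{\pm\chi_i:i\in N\}$. Condition (3) then concerns exactly the pairs at distance 2. If it holds, Propositions 3 and 1 show that a point is a global minimum as soon as no change of one coordinate by $\pm1$ lowers $f$. Ui [7, Section 3.1] applies this criterion to the negative of a potential function, to conclude that Nash equilibria maximize the potential.

### 3.2. Semistrictly quasi M$^\natural$-convex functions

Put $\chi_0=\mathbf 0$ and $\mathcal D=\{\chi_j-\chi_i: i,j\in N\cup\{0\},\ i\ne j\}$. The functions studied in [6] are defined by the following requirement. For all $x,y\in\operatorname{dom}f$ and all $i$ with $x(i)>y(i)$, there is $j$, with $j=0$ or $x(j)<y(j)$, such that $x'=x-\chi_i+\chi_j$ and $y'=y+\chi_i-\chi_j$ satisfy
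$$f(x')<f(x),\quad\text{or}\quad f(y')<f(y),\quad\text{or}\quad \big(f(x'),f(y')\big)=\big(f(x),f(y)\big).\tag{4}$$

Let $y$ be better than $x\in\operatorname{dom}f$. Applying the requirement to $(x,y)$ or to $(y,x)$, we obtain $x'\in\mathcal D(x)\cap\mathcal R(x,y)$ and $y'\in\mathcal D(y)\cap\mathcal R(x,y)$ satisfying (4). One of them is better than $x$, so (2) holds on $\operatorname{dom}f$. Thus every $\mathcal D$-local minimum in $\operatorname{dom}f$ is global, which is [6, Theorem 2.3].

### 3.3. Graver bases

This example uses moves outside the setting of [7]. Let $A$ be an integer matrix with $n$ columns, and let $K=\{d\in\mathbb Z^N\setminus\{\mathbf 0\}:Ad=\mathbf 0\}$. The Graver basis of $A$ is
$$\mathcal D=\{d\in K:K\cap\mathcal R(\mathbf 0,d)=\{d\}\}.$$
It is symmetric, but it may have large entries and need not contain a unit vector. Given convex functions $\varphi_i:\mathbb R\to\mathbb R$, let $f(x)=\sum_i\varphi_i(x(i))$ on a nonempty set $\{x\in\mathbb Z^N:Ax=b,\ l\le x\le u\}$, and let $f=+\infty$ elsewhere.

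Let $y$ be better than $x\in\operatorname{dom}f$. The set $K\cap\mathcal R(\mathbf 0,y-x)$ contains $y-x$, and any element $d$ of it with least norm belongs to $\mathcal D$. Both $x+d$ and $y-d$ lie in $\mathcal R(x,y)\cap\operatorname{dom}f$, and convexity in each coordinate gives
$$f(x+d)+f(y-d)\le f(x)+f(y)<2f(x).$$
Hence (2) holds on $\operatorname{dom}f$, and a feasible point that no Graver move improves is optimal. This criterion is due to Graver [2] for linear objectives and to Murota, Saito and Weismantel [5] for separable convex ones.

## References

[1] P. Favati and F. Tardella, Convexity in nonlinear integer programming. *Ricerca Operativa*, **53** (1990), 3–44.

[2] J.E. Graver, On the foundations of linear and integer linear programming I. *Mathematical Programming*, **9** (1975), 207–226.

[3] B.L. Miller, On minimizing nonseparable functions defined on the integers with an inventory application. *SIAM Journal on Applied Mathematics*, **21** (1971), 166–185.

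[4] K. Murota, *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[5] K. Murota, H. Saito and R. Weismantel, Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters*, **32** (2004), 468–472.

[6] K. Murota and A. Shioura, Note on minimization of quasi M$^\natural$-convex functions. arXiv:2305.17849, 2023.

[7] T. Ui, A note on discrete convexity and local optimality. *Japan Journal of Industrial and Applied Mathematics*, **23** (2006), 21–29.
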